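# On the rate of divergence of neural net-based classifiers that make no mistakes

Claude

*Autonomous unpublished manuscript*

*Vitesse de divergence de classifieurs neuronaux sans erreur*

**Abstract.** Berlyand and Jabin proved that the gradient flow of the cross-entropy diverges only logarithmically if it always classifies a finite training set correctly, with a gap of at least $\eta$ between the logits. We ask whether the logarithm comes from the gap or from the finiteness of the training set. With two or more layers, it comes from finiteness. We find an explicit number $q$, close to depth $\times\,\eta$ for large $\eta$, such that the parameters are $O(t^{1/(q+2)})$ for every bounded data distribution. Every smaller positive exponent is an exact growth rate for a fully connected ReLU network, on an open set of initial conditions. Along these trajectories no object is ever misclassified, yet the normalized margin and the robustness tend to zero. For $n$ objects, the optimal power of $n$ in the $1/t$ bound on the loss is $n^{2/q}$.

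**Résumé.** Nous déterminons l'exposant optimal de divergence d'un réseau qui classe toutes ses données avec un écart au moins $\eta$. Dès deux couches, la divergence peut être polynomiale lorsque l'ensemble d'entraînement est infini.

## Version française abrégée

Soit un réseau à $D$ couches et $K$ classes, entraîné par le flot gradient de l'entropie croisée. On suppose que le logit de la bonne classe dépasse toujours les autres d'au moins $\eta$. Posons $\ell(z)=\log(1+(K-1)e^{-z})$ et $q=-D\eta\,\ell'(\eta)/\ell(\eta)$. Pour toute loi à support borné, les paramètres sont alors $O(t^{1/(q+2)})$ (Théorème 3).

Pour $D\ge2$ et tout $b>q$, nous construisons une loi et un ouvert de données initiales pour lesquels ils croissent exactement comme $t^{1/(b+2)}$ (Théorème 4). La preuve piège le flot, écrit en variables auto-similaires, dans un puits de la fonction coût renormalisée.

## 1. Introduction

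A network trained with the cross-entropy reaches zero loss only when its parameters go to infinity. Berlyand and Jabin [1] showed that this divergence is mild as long as the network remains a good classifier: the loss is $O(1/t)$ and the parameters are $O(\log t)$. They drew from this a guarantee of robustness.

Their proof has two stages. The first gives a power law whose exponent depends on the gap $\eta$ but not on the training set [1, (32)]. The second upgrades it to a logarithm, and starts only when the loss is smaller than the weight of a single object. For a large training set the second stage starts late, and for a continuous distribution it never starts.

This note asks whether the intermediate power law is an artifact of the proof or the true behavior of the flow. We show that it is the true worst-case behavior, and we compute its optimal exponent.

### 1.1. The networks and the loss

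Let $\nu$ be a probability measure carried by a bounded set $T\subset\mathbb R^{N_0}$, finite or not. The set $T$ is split into $K\ge2$ Borel classes, and $i(s)$ denotes the class of $s$. A network with $D$ layers of weights ($D=M-1$ in the notation of [1]) computes

$$X^0=s,\qquad X^l=\lambda(W_lX^{l-1})\in\mathbb R^{N_l},\quad l=1,\dots,D,\qquad N_D=K. \tag{1}$$

Here $\lambda(z)=z_+$ (ReLU) or $\lambda(z)=|z|$. Each layer is fully connected or convolutional, and $\alpha$ is the vector of all weights. We write $X=X^D$ for the logits.

As in [1], formula (1) applies $\lambda$ to the last layer too. All our results also hold for the usual *linear output* $X=W_DX^{D-1}$.

With $p_i=e^{X_i}/\sum_ke^{X_k}$, the loss is

$$L(\alpha,s)=-\log p_{i(s)}(\alpha,s),\qquad \bar L(\alpha)=\int L(\alpha,s)\,d\nu(s). \tag{2}$$

The *gap* in favor of class $i$ is $m_i(\alpha,s)=X_i-\max_{k\ne i}X_k$. The normalized margin and the robustness are

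$$\gamma(\alpha)=\frac{\inf_{s\in T}m_{i(s)}(\alpha,s)}{|\alpha|^D},\qquad \operatorname{rob}(\alpha)=\inf\{|s'-s|:\ s\in T,\ m_{i(s)}(\alpha,s')\le0\}.$$

### 1.2. The gradient flow and the known rates

A *trajectory* is a locally absolutely continuous solution of

$$\dot\alpha\in-\partial\bar L(\alpha), \tag{3}$$

where the Clarke subdifferential $\partial\bar L$ is the convex hull of the limits of nearby gradients. Our statements apply to every trajectory.

A locally Lipschitz function $f$ that is definable in an o-minimal structure, such as $L(\cdot,s)$, obeys the chain rule: along any absolutely continuous curve, for a.e. $t$, one has $\frac d{dt}f(\alpha)=g\cdot\dot\alpha$ for all $g\in\partial f(\alpha)$ [6, Theorem 5.8]. This property passes to integrals of measurable families with locally uniform Lipschitz bounds [3, Theorem 3.10]. Therefore

$$\frac d{dt}\bar L=-|\dot\alpha|^2,\qquad |\alpha(t')-\alpha(t)|^2\le(t'-t)\,\bar L(\alpha(t))\quad(t'\ge t). \tag{4}$$

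In particular, trajectories exist for all time.

The definition of $\partial\bar L$ also gives the following rule, which we use without comment. Let $Z$ and $f$ be continuous, with $-Z\cdot\nabla\bar L\ge f$ at the points of differentiability in an open set. Then $Z\cdot\dot\alpha\ge f$ for a.e. time spent in that set.

For finite $T$, the late stage is well understood. Put $\nu_*=\min_{s\in T}\nu(s)$. Soudry et al. [14] treated linear classifiers, for which Shamir [13] gave guarantees independent of the sample size. For homogeneous networks, Lyu and Li [11] proved that once $\bar L<\nu_*\log2$, a smoothed version of $\gamma$ is nondecreasing, $|\alpha|\asymp(\log t)^{1/D}$ and $\bar L\asymp t^{-1}(\log t)^{2/D-2}$. Convergence of $\alpha/|\alpha|$ [8] and extensions to non-homogeneous networks [5] start from thresholds of the same kind. The stability of the accuracy before the threshold is studied in [2].

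Power laws are known to arise when the data touch the boundary between the classes [4,9,10]. In that case no classifier has a positive gap. Here the network separates the classes at $t=0$, and simply rescaling $\alpha(0)$ would make the loss exponentially small in $|\alpha|^D$. We know of no earlier example of polynomial divergence with a gap that stays bounded below.

### 1.3. Statement of the results

**Definition 1** ([1]). For $\eta>0$, we write $\alpha\in\mathcal A_\eta$ if $m_{i(s)}(\alpha,s)\ge\eta$ for every $s\in T$.

**Definition 2.** We set

$$\ell(z)=\log\big(1+(K-1)e^{-z}\big),\qquad \kappa(z)=-\frac{z\,\ell'(z)}{\ell(z)}=z\,\frac{1-e^{-\ell(z)}}{\ell(z)},\qquad q=D\,\kappa(\eta). \tag{5}$$

Note that $\kappa(z)=z+O(ze^{-z})$ as $z\to\infty$. The first theorem refines the upper bounds of [1].

**Theorem 3.** *Let $\alpha(t)\in\mathcal A_\eta$ for $0\le t<t_*$, where $t_*\le\infty$. The following hold on $[0,t_*)$, with $C$ depending only on $K,D,\eta$ and $|\alpha(0)|$.*

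*(i) For every $\nu$,*

$$\bar L\le C(1+t)^{-\frac q{q+2}},\qquad|\alpha|\le C(1+t)^{\frac1{q+2}}. \tag{6}$$

*(ii) If $T$ is finite and $\nu_*>0$,*

$$\bar L\le\frac{C\,\nu_*^{-2/q}}{1+t},\qquad|\alpha|\le C\,\nu_*^{-1/q}\log(2+t),\qquad\gamma\ge\frac{\nu_*^{D/q}}C. \tag{7}$$

*(iii) If $D=1$, then $\bar L\le C/(1+t)$ and $|\alpha|\le C\log(2+t)$ for every $\nu$.*

Our main result is that, for $D\ge2$, none of the exponents involving $q$ in (6) and (7) can be improved.

**Theorem 4.** *Let $K\ge2$, $D\ge2$, $\eta>0$ and $b>q$. Consider the fully connected ReLU network with widths $N_0=4K$, $N_1=2K$ and $N_2=\dots=N_D=K$. There exist a probability measure $\nu$, whose support $T$ is a finite union of disjoint compact segments, and a nonempty open set $\mathcal O$ of parameters, with the following properties.*

*(i) Every trajectory starting in $\mathcal O$ stays in $\mathcal A_\eta$ for all $t\ge0$, and*

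$$\bar L\asymp(1+t)^{-\frac b{b+2}},\qquad|\alpha|\asymp(1+t)^{\frac1{b+2}},\qquad\gamma\asymp\operatorname{rob}\asymp(1+t)^{-\frac D{b+2}}. \tag{8}$$

*(ii) For every large $n$ there is a set of $n$ objects of $T$ such that, with the uniform measure on this set, the conclusions of (i) hold for $0\le t\le t_n=c\,n^{(b+2)/b}$. The constant $c>0$ and the constants in (8) do not depend on $n$.*

**Remark 1.** At time $t_n$ one has $t\bar L\asymp n^{2/b}$, $|\alpha|\asymp n^{1/b}$ and $\gamma\asymp n^{-D/b}$. Letting $b\downarrow q$ proves that the exponents in (7) are optimal. Thus a network that keeps a gap $\eta$ on $n$ equally weighted objects can lose a factor $n^{a}$ of its normalized margin for any $a<1/\kappa(\eta)$, and for no $a>1/\kappa(\eta)$. This exponent is the same at every depth $D\ge2$. In particular, no confidence level independent of $n$ can replace the threshold of [11].

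**Remark 2.** Take $K=D=2$, and suppose that every object always receives probability at least $0.99$ for its true class. Then $q\approx9.14$. The parameters can grow like $t^{0.089}$ but not like $t^{0.090}$. Since $\mathcal O$ is open, such behavior has positive probability under a Gaussian initialization.

The mechanism is as follows. On some segments of $T$, the gap has a constant value $z$ on a short plateau and then rises steeply. Other segments lie close to the decision boundary. They constrain the network so that, at a given norm, raising the plateau also lengthens it in proportion. If a plateau of length $r$ has mass $r^\sigma$, its cost is proportional to $z^\sigma\ell(z)$, which *increases* with $z$ when $\sigma>\kappa(z)$. The flow therefore spends the growth of the weights on shortening the plateau, and the gap stays bounded.

Theorem 4 is a worst-case statement about a narrow network and a designed measure. We do not treat wide networks, the activation $|z|$, or the endpoint $b=q$. In (ii), we make no claim after time $t_n$.

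## 2. The proof of Theorem 3

We follow the scheme of [1] with a sharp constant. Part (ii) also uses the monotonicity argument of [11]. Write $R=|\alpha|$.

### 2.1. A sharp bound on the radial speed

**Lemma 2.1.** *Along any trajectory, for a.e. $t$,*

$$\alpha\cdot\dot\alpha=D\int\sum_{k\ne i(s)}p_k\,(X_{i(s)}-X_k)\,d\nu. \tag{9}$$

*If $\alpha\in\mathcal A_z$, then*

$$z\,(1-p_{i(s)})\ge\kappa(z)\,L(\alpha,s)\ \text{ on } T,\qquad R\dot R\ge D\kappa(z)\,\bar L. \tag{10}$$

**Proof.** Identity (9), due to [1], is Euler's relation for the $D$-homogeneous map $\alpha\mapsto X$. On $\mathcal A_z$ we have $L\le\ell(z)$. Since $1-p_{i(s)}=1-e^{-L}$ and $(1-e^{-L})/L$ is decreasing, the first inequality in (10) follows. Inserting it in (9) gives the second. □

### 2.2. Proof of the upper bounds

*(i)* We have $\bar L\le\log K$. By (4) and (10), $-\frac d{dt}\bar L\ge\dot R^2\ge q\bar L\dot R/R$. So $\bar LR^q$ is nonincreasing and

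$$R\le C\,\bar L^{-1/q}. \tag{11}$$

Hence $-\frac d{dt}\bar L\ge q^2\bar L^2/R^2\ge\bar L^{2+2/q}/C$, which integrates to the first bound in (6). The second follows by summing the displacement bound in (4) over dyadic intervals of $1+t$.

*(ii)* Let $u=\log(\nu_*/(2\bar L))-K$, which increases with $t$. While $u\le1$, (11) gives $R\le R_1:=C\nu_*^{-1/q}$. We may assume $R_1\ge\max(1,R(0))$.

Suppose now that $u\ge1$. Every object satisfies $\frac12e^{-m_{i(s)}}\le L(\alpha,s)\le\bar L/\nu_*$, so $\alpha\in\mathcal A_{u+K}$. Moreover $\kappa(z)\ge z(1-\ell(z)/2)\ge z-K$. Thus

$$R\dot R\ge Du\bar L,\qquad\dot u\ge\dot R^2/\bar L\ge Du\,\dot R/R.$$

It follows that $u/R^D$ is nondecreasing in this regime, and so $u/R^D\ge R_1^{-D}$.

In both regimes we obtain $\gamma\ge\min(\eta,1)R_1^{-D}$ and $\dot R\ge\min(q,1)\bar L/R_1$. Then $-\frac d{dt}\bar L\ge\bar L^2/(CR_1^2)$, which gives the bound on $\bar L$. The dyadic summation gives the bound on $|\alpha|$.

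*(iii)* With a linear output, $X_{i(s)}-X_k$ is linear in $\alpha$. Otherwise $X_{i(s)}\ge\eta$ along the trajectory, so $(W_1s)_{i(s)}$ never changes sign, while $X_k$ is convex in $\alpha$.

In both cases, near the trajectory, $X_{i(s)}-X_k$ agrees with a concave $1$-homogeneous function of $\alpha$. Such a function is superadditive, so it increases by at least $h\eta$ when $h\alpha(0)$ is added to $\alpha$, for small $h>0$. By (10),

$$\alpha(0)\cdot\dot\alpha\ge\eta\int(1-p_{i(s)})\,d\nu\ge\kappa(\eta)\bar L.$$

Thus $-\frac d{dt}\bar L\ge\bar L^2/C$, and we conclude as before. □

## 3. The proof of Theorem 4

Put $\sigma=b/D$. Since $\sigma>\kappa(\eta)$, we can fix $\eta_*>\eta$ with $\kappa(\eta_*)<\sigma$. By (5),

$$z\mapsto z^\sigma\ell(z)\quad\text{is strictly increasing near }\eta_*. \tag{12}$$

### 3.1. A scaling symmetry and a reference network

Index the first layer by $J=\{1,\dots,K\}\times\{+,-\}$, and call $\{(i,+),(i,-)\}$ the *block* $i$. For $j\in J$, let $i_j$ be its block and $j'$ the other index of that block.

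Write an object as $s=(x,y)\in\mathbb R^J\times\mathbb R^J$, so that $W_1s=Ux+Vy$. Split the parameters as $\alpha=(w,V)$, with $w=(U,W_2,\dots,W_D)$. The maps $g_\tau(w,V)=(e^\tau w,\,e^{(1-D)\tau}V)$ satisfy

$$X(g_\tau\alpha,(x,y))=X(\alpha,(e^{D\tau}x,y)). \tag{13}$$

The reference point $\alpha_*=(w_*,V_*)$ is given by

$$U=I,\qquad W_2e_j=e_{i_j},\qquad W_l=\sqrt2\,I\ \ (l\ge3),\qquad V=\theta_*I,$$

where $\beta=2^{(D-2)/2}$ and $\theta_*=\eta_*/\beta$.

For a linear output we make two changes. Let $\chi=\sqrt{K/(K-1)}$ and $\mathbf 1=(1,\dots,1)$. We multiply $W_D$ on the left by the matrix with columns $n_i=\chi(e_i-\mathbf 1/K)$, and we multiply $\beta$ by $\chi$. Note that $|n_i|=1$ and $n_i\cdot n_k=-1/(K-1)$ for $k\ne i$.

The gaps and the loss depend on $X$ only modulo $\mathbb R\mathbf 1$. In both cases, modulo $\mathbb R\mathbf 1$,

$$X(\alpha_*,(x,y))=F(\beta x+\eta_*y),\qquad F_i(\xi)=(\xi_{i,+})_++(\xi_{i,-})_+. \tag{14}$$

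Let $\Xi\subset\mathbb R^J$ be the finite set of vectors each of whose blocks is one of

$$(1,1),\quad(2,-1),\quad(2,-2),\quad(-1,2),\quad(-2,2).$$

Then $F(\xi)=2\cdot\mathbf 1$ on $\Xi$, so all classes are tied there. Let $\xi^{i,\varepsilon}$ denote $\xi$ with its block $i$ multiplied by $1+\varepsilon$.

Let $\Sigma=\{\alpha:|w|=|w_*|\}$, and let $\mathcal N$ be a small closed ball of $\Sigma$ around $\alpha_*$. Put $c_j=W_D\cdots W_2e_j\in\mathbb R^K/\mathbb R\mathbf 1$. If $\mathcal N$ is small enough, the following hold on $\mathcal N$.

**(N1)** Let $\omega=\xi^{i,\varepsilon}$ with $\xi\in\Xi$ and $0\le\varepsilon\le1$. For $r,r'\ge0$, modulo $\mathbb R\mathbf 1$,
$$X(\alpha,(r\omega,r'\omega))=\sum_{j:\,\xi_j>0}(rU\omega+r'V\omega)_j\,c_j.$$

**(N2)** Any $K-1$ of the vectors $c_j$ from distinct blocks are linearly independent. Also $U_{jj}\ge1/2$.

**(N3)** $m_{i_j}(\alpha,(re_j,r'e_j))\ge c\,(r+r')$ for $r,r'\ge0$, with $c>0$.

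**(N4)** When $X^1\ge0$ is supported in block $i$, the gap $m_i$ is a continuous piecewise linear function of $(X^1_{i,+},X^1_{i,-})$ with partial derivatives at least $1/2$.

The first three follow from continuity and homogeneity. For (N1), observe that at $\alpha_*$, for $r+r'=1$, the first-layer inputs have the strict signs of $\xi$ and all later ReLUs have positive input.

For (N4), the ReLU number $i$ of each later layer is active. So $\partial X/\partial X^1_j=S_DW_D\cdots S_2W_2e_j$, where the $S_l$ are diagonal $0$–$1$ matrices with $(S_l)_{ii}=1$, and $S_D=I$ for a linear output. At $\alpha_*$, each such product equals $\beta e_i$ modulo $\mathbb R\mathbf 1$, and $\beta\ge1$.

### 3.2. The two key lemmas

The first lemma says that the decision boundary ties $V$ to $U$. It is in the spirit of the recovery of ReLU weights from bent hyperplanes [12].

**Lemma 3.1.** *Let $\alpha\in\mathcal N$. Suppose that for each $\xi\in\Xi$, the $K$ logits are equal at $(\xi,0)$, and are also equal at $(0,\xi)$. Then $U$ is diagonal and $V=\theta U$ for some scalar $\theta$.*

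**Proof.** The sets $J_\xi=\{j:\xi_j>0\}$ are exactly the subsets of $J$ that meet every block. By (N1), $\sum_{j\in J_\xi}(U\xi)_j\,c_j=0$. If $g\notin J_\xi$, comparing $\xi_g=-1$ with $\xi_g=-2$ gives

$$\sum_{j\in J_\xi}U_{jg}\,c_j=0.$$

Take $J_\xi=J\setminus\{g\}$, and then $J_\xi=J\setminus\{g,j\}$ with $j$ outside the block of $g$. Subtracting gives $U_{jg}=0$. The first of these two relations then gives $U_{g'g}=0$. So $U$ is diagonal, and likewise $V$.

Now let $J_\xi$ contain exactly one index of each block. Then $\sum_{J_\xi}U_{jj}c_j=\sum_{J_\xi}V_{jj}c_j=0$. By (N2), the linear relations among these $K$ vectors form a line, so $V_{jj}/U_{jj}$ is constant on $J_\xi$. The ratio is thus the same for any two indices in different blocks. As $K\ge2$, it is constant on $J$. □

The second lemma says that the reference network makes locally optimal use of its norm. Its deep layers form a "neural collapse" configuration. In related models, such configurations are globally optimal for two classes [15], but not in general [16]. We need only a strict local statement. Define the mean gap

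$$\mu_j(w)=X_{i_j}-\frac1{K-1}\sum_{k\ne i_j}X_k\qquad\text{at the input }(e_j,0).$$

**Lemma 3.2.** *If $U$ is diagonal, $|w|=|w_*|$, and $h=|w-w_*|$ is small enough, then*

$$\sum_{j\in J}\log\frac{\mu_j(w)}\beta\le-c\,h^2\qquad\text{for some }c>0.$$

**Proof.** We first treat the output (1). Call a weight $u$ *principal* if its value $u_*$ in $w_*$ is nonzero. Let $\Pi_j$ be the product of the principal weights on the path from $e_j$ to the logit $i_j$. Each principal weight lies on exactly $u_*^2\in\{1,2\}$ of these paths. Hence

$$\sum_j\log\frac{\Pi_j}\beta=\sum u_*^2\log\frac u{u_*}\le w_*\cdot(w-w_*)=-\frac{h^2}2. \tag{15}$$

For $l\ge3$ and $k\ne i$, put $a^l_{ki}=(W_l)_{ki}/\sqrt2$. At the input $(e_j,0)$, with $i=i_j$ and $k\ne i$, put $\rho^l_{kj}=X^l_k/X^l_i\ge0$. By induction, $\rho^l_{kj}=\tilde\rho^l_{kj}+O(h^2)$, where

$$\tilde\rho^2_{kj}=((W_2)_{kj})_+,\qquad\tilde\rho^l_{kj}=(\tilde\rho^{l-1}_{kj}+a^l_{ki})_+.$$

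For $l\ge3$ we have $X^l_i=X^{l-1}_i\big((W_l)_{ii}+\sum_{k\ne i}(W_l)_{ik}\rho^{l-1}_{kj}\big)$. Also $\mu_j\le X^D_i\big(1-\frac1K\sum_{k\ne i}\rho^D_{kj}\big)$.

Let $d^l_{ki}$ be the mean of $\tilde\rho^l_{kj}$ over the two indices $j$ of block $i$. Taking logarithms and using (15), we get

$$\sum_j\log\frac{\mu_j}\beta\le-\frac{h^2}2+2\sum_{l=3}^D\sum_{i\ne k}a^l_{ik}\,d^{l-1}_{ki}-\frac1K\sum_{j,k}\rho^D_{kj}+O(h^3), \tag{16}$$

where $\sum_{i\ne k}$ runs over ordered pairs.

Put $\Delta^l=d^l-d^{l-1}$. Since $(\rho+a)_+-\rho=\max(a,-\rho)$, we have $a^l_{ik}\le\Delta^l_{ik}$ and $|\Delta^l_{ik}|\le|a^l_{ik}|$. Therefore

$$2\sum_{i\ne k}a^l_{ik}d^{l-1}_{ki}\le2\sum_{i\ne k}\Delta^l_{ik}d^{l-1}_{ki}=\sum_{i\ne k}\big(d^l_{ik}d^l_{ki}-d^{l-1}_{ik}d^{l-1}_{ki}-\Delta^l_{ik}\Delta^l_{ki}\big).$$

The first two terms telescope in $l$. The end term $\sum d^D_{ik}d^D_{ki}$ is at most $Ch\sum\rho^D_{kj}+O(h^3)$, so for small $h$ it is absorbed by the negative sum in (16). The right side of (16) is thus at most $-Q+O(h^3)$, with

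$$Q=\frac{h_0^2}2+\sum_{l=3}^D\sum_{i\ne k}\big((a^l_{ik})^2+\Delta^l_{ik}\Delta^l_{ki}\big).$$

Here $h_0$ is the norm of the components of $w-w_*$ other than the off-diagonal entries $\sqrt2\,a^l_{ik}$.

For each $l$, the inner sum is nonnegative because $|\Delta^l_{ik}|\le|a^l_{ik}|$. Suppose that $Q=0$. Then $h_0=0$, so $\tilde\rho^2=0$. If $\tilde\rho^{l-1}=0$, then $\Delta^l\ge0$, which forces $a^l=0$ and $\tilde\rho^l=0$. By induction, $w-w_*=0$. Since $Q$ is a continuous, positively $2$-homogeneous function of the vector $w-w_*$, we conclude that $Q\ge ch^2$.

For a linear output, $\mu_j=\chi\,n_{i_j}\cdot X$. Take as principal weight of each column of $W_D$ its component along its reference direction $n_i$, and include the factor $\chi$ in $\Pi_j$. Then (15) is unchanged. If $D=2$, then $\mu_j=\Pi_j$ and we are done. If $D\ge3$, then $n_i\cdot n_k<-1/K$ gives, for small $h$,

$$\mu_j\le\chi\,(n_i\cdot W_De_i)\,X^{D-1}_i\Big(1-\frac1K\sum_{k\ne i}\rho^{D-1}_{kj}\Big).$$

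So (16) and the argument after it hold with $D-1$ in place of $D$. □

### 3.3. Construction of the training set

A *ray* $\iota$ is a half-line $\{(r\omega_\iota,y_\iota):r\ge0\}$, together with a label $i_\iota$ and a weight $\pi_\iota>0$. For a finite family of rays, set

$$\varphi_\iota(\alpha,r)=-\log p_{i_\iota}(\alpha,(r\omega_\iota,y_\iota)),\qquad\mathcal L(\alpha)=\sum_\iota\pi_\iota\int_0^\infty\varphi_\iota(\alpha,r)\,d(r^\sigma).$$

This will be the loss in self-similar variables. It may be infinite, and it is lower semicontinuous by Fatou's lemma.

**Proposition 3.3.** *There is a finite family of rays, with distinct $y_\iota$, using all $K$ labels, and with $\sum\pi_\iota=1$, such that the following holds. There exist $c,\Lambda>0$ and a bounded, relatively open set $\Omega\subset\Sigma$ containing $\alpha_*$ for which*

*(a) $m_{i_\iota}(\alpha,(r\omega_\iota,y_\iota))\ge\eta+cr$ for all $\alpha\in\bar\Omega$, all $\iota$ and all $r\ge0$;*

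*(b) $\mathcal L$ is continuous on $\bar\Omega$, with $\mathcal L<\Lambda$ in $\Omega$ and $\mathcal L=\Lambda$ on $\partial\Omega$.*

**Proof.** We normalize the weights at the end.

*Step 1: a constrained minimum.* Consider the compact set

$$\mathcal R=\{\alpha\in\mathcal N:\ U\text{ is diagonal},\ V=\theta U\text{ for some }\theta,\ m_{i_j}(\alpha,(0,e_j))\ge\eta_*\text{ for all }j\},$$

which contains $\alpha_*$. On $\mathcal R$ define

$$\mathcal L_0(\alpha)=-\theta^\sigma\sum_j\log p_{i_j}(\alpha,(0,e_j)).$$

The mean gap at $(0,e_j)$ is $z_j=\theta\mu_j\ge\eta_*$. By Jensen's inequality, $-\log p_{i_j}\ge\ell(z_j)$ there. Shrink $\mathcal N$ so that (12) and Lemma 3.2 apply; from now on $\mathcal N$ is fixed. By the arithmetic–geometric mean inequality,

$$\mathcal L_0\ge\sum_j\mu_j^{-\sigma}z_j^\sigma\ell(z_j)\ge\eta_*^\sigma\ell(\eta_*)\sum_j\mu_j^{-\sigma}\ge2K\,\theta_*^\sigma\,\ell(\eta_*)=\mathcal L_0(\alpha_*).$$

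Equality forces $w=w_*$ and $z_j=\eta_*$, that is, $\alpha=\alpha_*$. We can therefore fix $\Lambda$ with

$$\mathcal L_0(\alpha_*)<\Lambda<\inf_{\mathcal R\cap\partial\mathcal N}\mathcal L_0. \tag{17}$$

*Step 2: the rays.* We use three families, depending on a large $A$ and a small $\varepsilon$.

| Family | Index | $\omega$ | $y$ | Label | Weight |
|---|---|---|---|---|---|
| Plateau | $j\in J$ | $Ae_{j'}$ | $e_j-Ae_{j'}$ | $i_j$ | $1$ |
| Boundary | $\xi\in\Xi,\ i\le K$ | $\xi^{i,\varepsilon}$ | $\varepsilon^{-2}\xi^{i,\varepsilon}$ | $i$ | $\varepsilon^{-1}$ |
| Floor | $j\in J$ | $e_j$ | $\varepsilon^{-2}e_j$ | $i_j$ | $\varepsilon\,e^{\eta_*/\varepsilon^2}$ |

The vectors $y$ are distinct for $\varepsilon<1/2$. The plateau rays will produce $\mathcal L_0$, and the other two families will enforce the constraints that define $\mathcal R$. Below, $m$ denotes the gap for the label of the ray at hand.

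Let $\mathcal L_1$ be the contribution of the plateau rays to $\mathcal L$. For $\alpha\in\mathcal R$, along the plateau ray $j$,

$$X^1=\theta\,U_{jj}\,e_j+A\,U_{j'j'}\,(r-\theta)_+\,e_{j'}.$$

For $r\le\theta$, the logits are those of the input $(0,e_j)$. By (N2) and (N4), for all $r\ge0$,

$$m\ge\eta_*+\tfrac A4\,(r-\theta)_+. \tag{18}$$

Hence $\mathcal L_0\le\mathcal L_1\le\mathcal L_0+C/A$ on $\mathcal R$. Fix $A$ so large that $\mathcal L_1(\alpha_*)<\Lambda$.

At $\alpha_*$, formula (14) gives the gap $2\varepsilon\beta r+2\eta_*/\varepsilon$ on a boundary ray, and $\beta r+\eta_*/\varepsilon^2$ on a floor ray. These rays contribute $O(\varepsilon^{-1-\sigma}e^{-2\eta_*/\varepsilon})$ and $O(\varepsilon)$ respectively. So $\mathcal L(\alpha_*)<\Lambda$ for small $\varepsilon$.

*Step 3: the sublevel set approaches $\mathcal R$.* Let $\mathcal K_\varepsilon=\{\alpha\in\mathcal N:\mathcal L(\alpha)\le\Lambda\}$, which is compact, and let $\alpha\in\mathcal K_\varepsilon$. In this step the constants do not depend on $\varepsilon$.

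On a boundary or floor ray of weight $\pi$, the gap is $C$-Lipschitz in $r$. Integrating over $0\le r\le1$ gives $\pi\log(1+e^{-m(\alpha,(0,y))-C})\le\Lambda$. As $\pi\ge\Lambda$ for small $\varepsilon$, this yields

$$m(\alpha,(0,y))\ge\log\pi-C. \tag{19}$$

Next, $m(\alpha,(r\omega,y))\le r\,m(\alpha,(\omega,0))+C|y|$. Since $\mathcal L(\alpha)$ is finite, we must have

$$m(\alpha,(\omega,0))>0. \tag{20}$$

Let $\bar\alpha$ be a limit of points of $\mathcal K_\varepsilon$ along a sequence $\varepsilon\to0$. Applied to the boundary rays, (19) and (20) give $m_i(\bar\alpha,(0,\xi))\ge0$ and $m_i(\bar\alpha,(\xi,0))\ge0$ for *every* $i$. So all logits are tied at these inputs, and Lemma 3.1 applies. Applied to the floor rays and multiplied by $\varepsilon^2$, (19) gives $m_{i_j}(\bar\alpha,(0,e_j))\ge\eta_*$. Thus $\bar\alpha\in\mathcal R$.

By lower semicontinuity, $\mathcal L_0(\bar\alpha)\le\mathcal L_1(\bar\alpha)\le\Lambda$. So $\bar\alpha\notin\partial\mathcal N$ by (17). By compactness, $\sup_{\mathcal K_\varepsilon}\operatorname{dist}(\cdot,\mathcal R)\to0$ as $\varepsilon\to0$, and $\mathcal K_\varepsilon\cap\partial\mathcal N=\emptyset$ for small $\varepsilon$.

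*Step 4: the gap.* We claim that for a fixed small $\varepsilon$ there is $c>0$ such that, on every ray,

$$m(\alpha,(r\omega,y))\ge\eta+c\,(1+r)\qquad(\alpha\in\mathcal K_\varepsilon,\ r\ge0). \tag{21}$$

Since $|m(\alpha,s)-m(\alpha',s)|\le C|\alpha-\alpha'|\,|s|$, an inequality of this form on a given ray survives small changes of $\alpha$, with $c/2$ in place of $c$.

The plateau rays do not depend on $\varepsilon$, and they satisfy such an inequality on $\mathcal R$ by (18). By Step 3, they satisfy it on $\mathcal K_\varepsilon$. For the floor rays, (21) follows from (N3).

On a boundary ray, (N1) shows that $m$ is a minimum of linear functions of $(r,r')$. Hence

$$m(\alpha,(r\omega,y))\ge r\,m(\alpha,(\omega,0))+m(\alpha,(0,y)).$$

The last term exceeds $\eta+1$ by (19). The slope has a positive minimum on the compact set $\mathcal K_\varepsilon$ by (20). This proves (21).

With a smaller $c$, (21) holds in a neighborhood of $\mathcal K_\varepsilon$. There, $\mathcal L$ is continuous by dominated convergence. So $\Omega=\{\alpha\in\mathcal N:\mathcal L(\alpha)<\Lambda\}$ is open in $\Sigma$ and satisfies (a) and (b). Finally, divide the weights and $\Lambda$ by $\sum\pi_\iota$. □

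The training set $T$ consists of the segments $0\le r\le1$ of these rays. We consider any probability measure whose parts $\nu_\iota$ on these segments satisfy

$$|\nu_\iota([0,r])-\pi_\iota r^\sigma|\le\delta\qquad(0\le r\le1). \tag{22}$$

Part (i) of Theorem 4 will be the case $\delta=0$.

For part (ii), choose integers $n_\iota$ with sum $n$ and $|n_\iota-n\pi_\iota|\le1$. On segment $\iota$, put mass $1/n$ at each of the points $r=(k/n_\iota)^{1/\sigma}$, $1\le k\le n_\iota$. Then (22) holds with $\delta=2/n$.

### 3.4. The end of the proof of Theorem 4: an almost monotone entropy

We pass to self-similar variables and look for a Lyapunov function, as is classical in the study of blow-up [7]. For $w\ne0$, set

$$\tau=\log\frac{|w|}{|w_*|},\qquad\hat\alpha=g_{-\tau}\alpha\in\Sigma,\qquad E=e^{-\tau}+\delta\,e^{b\tau}.$$

Let $Z=(w,(1-D)V)$ be the generator of $g_\tau$. By (13) and Proposition 3.3(a),

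$$\hat\alpha\in\Omega\quad\Longrightarrow\quad\alpha\in\mathcal A_\eta. \tag{23}$$

No constant below depends on $\delta$.

**Lemma 3.4.** *There is $E_0>0$ with the following property. Along any trajectory, for a.e. time at which $\hat\alpha\in\Omega$ and $E<E_0$, the entropy $H=\log\bar L+b\tau$ satisfies*

$$H=\log\mathcal L(\hat\alpha)+O(E),\qquad\dot\tau\asymp e^{-(b+2)\tau},\qquad\dot H\le CE\,\dot\tau.$$

**Proof.** Take $E_0<1$, so that $\tau>0$. Let $f$ be a function on $[0,\infty)$ with $|f(r)|\le Ce^{-cr}$ and total variation at most $C$. Integration by parts and (22) give

$$\int f(e^{D\tau}r)\,d\nu_\iota(r)=e^{-b\tau}\Big(\pi_\iota\int_0^\infty f\,d(r^\sigma)+O(E)\Big). \tag{24}$$

Indeed, replacing $\nu_\iota$ by $\pi_\iota\,d(r^\sigma)$ on $[0,1]$ costs $O(\delta)$, and the missing tail $r>1$ costs $O(e^{-(b+1)\tau})$.

For $\hat\alpha\in\Omega$, the logits along a ray are piecewise affine in $r$, with a bounded number of pieces and bounded slopes. By Proposition 3.3(a), $\varphi_\iota(\hat\alpha,\cdot)$ and its first two derivatives on each piece are $O(e^{-cr})$. So (24) applies to $\varphi_\iota$ and to $\psi_\iota=r\,\partial_r^+\varphi_\iota$.

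By (13), $\bar L=\sum_\iota\int\varphi_\iota(\hat\alpha,e^{D\tau}r)\,d\nu_\iota$. Taking the right derivative along the group gives, at points of differentiability,

$$Z\cdot\nabla\bar L=D\sum_\iota\int\psi_\iota(\hat\alpha,e^{D\tau}r)\,d\nu_\iota.$$

Now $D\int\psi_\iota\,d(r^\sigma)=-b\int\varphi_\iota\,d(r^\sigma)$, and $\mathcal L\asymp1$ on $\bar\Omega$. For small $E_0$ we obtain

$$\bar L=e^{-b\tau}\mathcal L(\hat\alpha)\,(1+O(E)),\qquad Z\cdot\dot\alpha=b\bar L\,(1+O(E)). \tag{25}$$

The first relation is the first claim.

The integrand in (9) is nonnegative and at most $Ce^{-m/2}$. Applying (24) to $f(r)=e^{-cr/2}$ gives $0\le\alpha\cdot\dot\alpha\le C\bar L$. Put $P=w\cdot\dot w=|w|^2\dot\tau$. Since

$$DP=(D-1)\,\alpha\cdot\dot\alpha+Z\cdot\dot\alpha,$$

we have $P\asymp\bar L\asymp e^{-b\tau}$. This is the second claim.

Finally, $|\dot w|^2\ge P^2/|w|^2=P\dot\tau$, and (25) reads $b\bar L-P=(1-D)\,V\cdot\dot V+O(E\bar L)$. By (4),

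$$\begin{aligned}
\bar L\,\dot H&=b\bar L\dot\tau-|\dot w|^2-|\dot V|^2\ \le\ (b\bar L-P)\,\dot\tau-|\dot V|^2\\
&\le(D-1)\,\dot\tau\,|V|\,|\dot V|-|\dot V|^2+CE\bar L\dot\tau\\
&\le C\,|V|^2\dot\tau^2+CE\bar L\dot\tau.
\end{aligned}$$

As $|V|\le Ce^{(1-D)\tau}$ and $\dot\tau\le Ce^{-2\tau}\bar L$, we have $|V|^2\dot\tau\le Ce^{-2D\tau}\bar L\le CE\bar L$. This is the third claim. □

We can now trap the flow. On an interval $[0,t]$ where Lemma 3.4 applies, $\tau$ increases. Integrating $\dot H\le CE\dot\tau$ gives

$$\log\mathcal L(\hat\alpha(t))\le\log\mathcal L(\hat\alpha(0))+C_1\big(e^{-\tau(0)}+\delta\,e^{b\tau(t)}\big). \tag{26}$$

Fix $\Lambda'$ with $\mathcal L(\alpha_*)<\Lambda'<\Lambda$. Then fix $\zeta>0$ such that $2\zeta<E_0$, $2C_1\zeta<\log(\Lambda/\Lambda')$ and $\zeta<\min_\iota\pi_\iota$. Define the nonempty open set

$$\mathcal O=\{\alpha:\ \hat\alpha\in\Omega,\ \ \mathcal L(\hat\alpha)<\Lambda',\ \ \zeta/2<e^{-\tau}<\zeta\}.$$

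Assume that $\delta$ is so small that $\delta e^{b\tau}<\zeta$ on $\mathcal O$, and let $\alpha(0)\in\mathcal O$. Let $t_*\le\infty$ be the first exit time from the open set

$$\{\hat\alpha\in\Omega,\ \ e^{-\tau}<\zeta,\ \ \delta e^{b\tau}<\zeta\}.$$

Before $t_*$, the variable $\tau$ increases, and (26) gives $\mathcal L(\hat\alpha)\le\Lambda'e^{2C_1\zeta}<\Lambda$. By Proposition 3.3(b), $\hat\alpha$ cannot reach $\partial\Omega$. So $t_*$ can be finite only if $\delta e^{b\tau(t_*)}=\zeta$.

Lemma 3.4 also gives

$$e^{(b+2)\tau}\asymp1+t,\qquad\bar L\asymp e^{-b\tau},\qquad|\alpha|\asymp e^\tau\qquad\text{on }[0,t_*).$$

Hence $t_*=\infty$ if $\delta=0$, and $t_*>c\,n^{(b+2)/b}$ if $\delta=2/n$ with $n$ large. Together with (23), this proves all the assertions except those on $\gamma$ and $\operatorname{rob}$.

For these, note that the gaps are $C|\alpha|^D$-Lipschitz in $s$. Since $\alpha\in\mathcal A_\eta$, both $\gamma$ and $\operatorname{rob}$ are at least $c\,e^{-D\tau}$.

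Conversely, fix a segment $\iota$. By (22), $\nu_\iota([0,e^{-D\tau}])\ge(\pi_\iota-\zeta)e^{-b\tau}>0$. So there is a training object $s=(r\omega_\iota,y_\iota)$ with $r\le e^{-D\tau}$. Its gap is bounded by (13), whence $\gamma\le Ce^{-D\tau}$.

Now take a ray $\iota'$ with a different label. By Proposition 3.3(a), for a large enough constant $r'$,

$$m_{i_{\iota'}}(\hat\alpha,(r'\omega_{\iota'},y_\iota))\ge cr'-C>0.$$

By (13), the network $\alpha$ assigns the point $(e^{-D\tau}r'\omega_{\iota'},y_\iota)$ to the class $i_{\iota'}$. This point is within $Ce^{-D\tau}$ of $s$, so $\operatorname{rob}\le Ce^{-D\tau}$. This completes the proof of Theorem 4. □
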